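\documentclass[journal,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}

\title{A Short Proof of the JOBS Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The JOBS estimator of Liu, Chin and Tran fits $K$ jointly sparse vectors to $K$ bootstrap samples and averages them. Its error bound was derived from the recovery theorem for block-sparse signals. In this paper, we give a short proof that uses no recovery theorem. We prove one linear inequality for a single vector, by splitting an inner product into two parts, and average it over the $K$ columns. The error is never decomposed into a sequence of blocks or a convex combination of sparse vectors. The proof covers the whole range $\delta<\sqrt2-1$, lowers the noise constant by a quarter, and gives a tail bound that does not depend on the bootstrap sample size. It also applies to Bagging.
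\end{abstract}

\section{Introduction}
Sparse recovery asks for an estimate of a nearly sparse vector $x^\star\in\R^n$ from measurements $y=Ax^\star+z$, where $A\in\R^{m\times n}$ is known and $z$ is noise. The usual estimate minimizes the $\ell_1$ norm among vectors that fit the data. Bagging~\cite{breiman} repeats the fit on $K$ bootstrap samples and averages the results. JOBS (Joint-sparse Optimization from Bootstrap Samples), due to Liu, Chin and Tran~\cite{jobs}, couples the $K$ fits through a row-sparsity penalty.

The main theorem on JOBS is its error bound for general signals under the Restricted Isometry Property (RIP)~\cite[Thm.~13]{jobs}, which contains the bound for exactly sparse signals~\cite[Thm.~12]{jobs}. Its proof combines Hoeffding's inequality~\cite{hoeffding} with the block recovery theorem of Eldar and Mishali~\cite[Thm.~2]{em}. Most of the work lies in the latter.

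There are two standard routes to such a recovery theorem. The first sorts the error, cuts it into consecutive blocks, and sums restricted orthogonality estimates over the blocks~\cite{candes,em,fr}. The second writes the tail of the error as a convex combination of sparse vectors, and reaches the sharp RIP threshold~\cite{cz,cl}. Both remain in use; see \cite[Prop.~5.6]{bik} and \cite{zhang}, respectively.

Our argument is closest to an older idea of Cand\`es and Tao~\cite[Lem.~2.1]{ct}: RIP makes a suitable dual vector uniformly small outside a small exceptional set. They construct that vector by inverting a Gram matrix, and then remove the exceptional set by an infinite iteration. We observe that neither step is needed if the dual vector is built from the largest entries of the error. The exceptional set then carries no more error than those entries do, so it can be kept.

The contributions of this paper are as follows.
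{\it (i)} We prove the JOBS bound from first principles, with a smaller constant and a stronger tail estimate.
{\it (ii)} One proof handles both the sum-of-norms constraint that defines JOBS in~\cite{jobs} and the sum-of-squares constraint analyzed there.
{\it (iii)} The same proof gives the Bagging bounds of~\cite{jobs,bag}, with the confidence level of JOBS.

Section~\ref{sec:method} describes the estimator, and Section~\ref{sec:prelim} recalls RIP. Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them.

\section{The Method: JOBS}
\label{sec:method}
For $X=(x_1,\dots,x_K)\in\R^{n\times K}$, let $\|X\|_{1,2}$ be the sum of the $\ell_2$ norms of its rows. We write $v_T$ for the vector equal to $v$ on the index set $T$ and zero elsewhere.

\subsection{JOBS}
The data $A,x^\star,z$ are fixed. Draw $K$ lists $\I_1,\dots,\I_K$ of $L$ indices each, with all $KL$ indices independent and uniform on $\{1,\dots,m\}$. The notation $(\cdot)[\I_j]$ selects the listed rows, with repetitions, and $A_j=A[\I_j]$. For $p\in\{1,2\}$, put
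\[
R_p(X)=\Big(\frac1K\sum_{j=1}^K\|y[\I_j]-A_jx_j\|_2^p\Big)^{1/p},
\]
so that $R_1\le R_2$. JOBS takes any solution $X^\sharp$ of
\begin{equation}
\label{eq:jobs}
\min\|X\|_{1,2}\quad\text{s.t.}\quad R_p(X)\le\epsilon
\end{equation}
and returns $x^J=\frac1K\sum_jx_j^\sharp$. The program displayed in~\cite{jobs} is the case $p=1$, with $\epsilon^J=K\epsilon$. The block recovery theorem invoked there concerns $p=2$. We treat both.

\subsection{Why a Single-Vector Argument Suffices}
The Cauchy--Schwarz inequality in each row gives
\begin{equation}
\label{eq:rows}
\frac1K\sum_{j=1}^K\|x_j\|_1\le\frac{1}{\sqrt K}\|X\|_{1,2},
\end{equation}
with equality when all columns agree. This comparison is used in~\cite{jobs} for noiseless recovery. It shows that if $(v,\dots,v)$ is feasible, then the columns of $X^\sharp$ have $\ell_1$ norm at most $\|v\|_1$ \emph{on average}. An average is enough, because our single-vector estimates are linear.

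\section{Preliminaries}
\label{sec:prelim}
Fix an integer $1\le s\le n$.

\begin{definition}[RIP~\cite{ct} and Block RIP~\cite{em}]
The constant $\delta_{2s}(B)$ is the least $\delta\ge0$ such that
\[
\big|\,\|Bv\|_2^2-\|v\|_2^2\,\big|\le\delta\|v\|_2^2
\]
for all $v$ with at most $2s$ nonzero entries. For $A^J=\operatorname{diag}(A_1,\dots,A_K)$, the constant $\delta_{2s|\mathcal B}(A^J)$ is defined by the same inequality, where $v$ is now obtained by stacking the columns of an $n\times K$ matrix with at most $2s$ nonzero rows.
\end{definition}

Taking matrices with one nonzero column shows that
\begin{equation}
\label{eq:column}
\delta_{2s}(A_j)\le\delta_{2s|\mathcal B}(A^J)\quad\text{for all }j.
\end{equation}
The condition $\delta_{2s}(B)\le\delta$ says that each principal submatrix of $I-B^TB$ of size at most $2s$ has its eigenvalues in $[-\delta,\delta]$. Thus, if $u$ is supported on $U$ and $|U|\le2s$, then
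\begin{equation}
\label{eq:gram}
\big\|\big((I-B^TB)u\big)_U\big\|_2\le\delta\|u\|_2 .
\end{equation}

For $0\le\delta<\sqrt2-1$, let $D=1-(1+\sqrt2)\delta>0$. The constants used in~\cite{jobs} are
\[
\C_0(\delta)=\frac{2+2(\sqrt2-1)\delta}{D},\qquad
\C_1(\delta)=\frac{4\sqrt{1+\delta}}{D}.
\]

\section{Theoretical Results for JOBS}
\label{sec:results}

\subsection{Noisy Recovery Performance}
Let $S$ index $s$ entries of $x^\star$ of largest magnitude. Set
\begin{gather*}
x_0=x^\star_S,\qquad e=x^\star-x_0,\qquad X_0=(x_0,\dots,x_0),\\
r=y-Ax_0=Ae+z,\qquad \sigma=\sqrt{L/m}\,\|r\|_2,\\
M=\|A\|_{\infty,1}\|e\|_\infty+\|z\|_\infty .
\end{gather*}
Here $\|A\|_{\infty,1}$ is the largest $\ell_1$ norm of a row of $A$, so $\|r\|_\infty\le M$. We read $\exp(-c/0)$ as $0$ for $c>0$.

\begin{theorem}[JOBS: Error bound for general signals]
\label{th:main}
Let $0\le\delta<\sqrt2-1$, $\tau>0$ and $p\in\{1,2\}$. Let $\epsilon$ be $R_p(X_0)$, or $\sigma+\tau$, or any value between the two. With probability at least
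\begin{equation}
\label{eq:prob}
1-\exp\frac{-2K\tau^4}{LM^4},
\end{equation}
the following holds: if $\delta_{2s|\mathcal B}(A^J)\le\delta$, then (\ref{eq:jobs}) has a solution, and every solution satisfies
\begin{equation}
\label{eq:main}
\|x^J-x^\star\|_2\le\|e\|_2+\tfrac34\,\C_1(\delta)(\sigma+\tau).
\end{equation}
The probability is also at least $1-\exp(-2K\tau^2/\|r\|_\infty^2)$.
\end{theorem}

Replacing $\frac34$ by $1$ gives \cite[Thm.~13]{jobs}, and setting $e=0$ then gives \cite[Thm.~12]{jobs}. Our statement spells out three conventions on which the proof in~\cite{jobs} relies.

{\it (i) Tolerance.} Some choice of $\epsilon$ must be made, since a large $\epsilon$ forces $x^J=0$. The proof in~\cite{jobs} uses the realized residual $R_2(X_0)$. We allow this choice, and also the nonrandom choice $\sigma+\tau$.

{\it (ii) Probability.} RIP is itself a random event, which the proof in~\cite{jobs} treats as certain. We bound the probability that RIP holds and the conclusion fails. If RIP holds with probability $1-\eta$, then (\ref{eq:main}) holds with probability at least (\ref{eq:prob}) minus $\eta$.

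{\it (iii) Scaling.} RIP refers to the matrices that appear in (\ref{eq:jobs}), as the application of~\cite{em} in~\cite{jobs} requires. Their columns need not have unit norm.

The Appendix shows that the original bound would be false if one conditioned on RIP, or assumed it only after rescaling columns.

\subsection{Noisy Recovery for Bagging}
Let $x_j^B$ minimize $\|x\|_1$ subject to $\|y[\I_j]-A_jx\|_2\le\|z[\I_j]\|_2$, which is the tolerance used in the proofs of~\cite{jobs}. Let $x^B=\frac1K\sum_jx_j^B$.

\begin{theorem}[Bagging: Error bound for general signals]
\label{th:bag}
Let $0\le\delta<\sqrt2-1$ and $\tau>0$. With probability at least $1-\exp(-2K\tau^4/(L\|z\|_\infty^4))$, the following holds: if $\delta_{2s}(A_j)\le\delta$ for all $j$, then
\[
\|x^B-x^\star\|_2\le\C_0(\delta)\frac{\|e\|_1}{\sqrt s}
+\tfrac34\,\C_1(\delta)\Big(\sqrt{\tfrac Lm}\,\|z\|_2+\tau\Big).
\]
\end{theorem}

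This implies \cite[Thms.~14 and~15]{jobs}, whose exponents are at most $2K\tau^4/(L^2\|z\|_\infty^4)$ in magnitude. In particular, the factor $L$ that separates the two methods' exponents in~\cite{jobs} can be removed.

\section{Proofs of Main Theoretical Results}
\label{sec:proofs}

\subsection{An Inequality for One Vector}
\begin{lemma}
\label{lem:one}
Let $\delta_{2s}(B)\le\delta$ and $h\in\R^n$. Let $T$ index $s$ entries of $h$ of largest magnitude, and put $a=\|h_T\|_2$ and $b=\|h_{T^c}\|_1/\sqrt s$. Then $\|h\|_2\le a+b/2$, and
\begin{equation}
\label{eq:one}
a\le\delta(\sqrt2\,a+b)+\sqrt{1+\delta}\,\|Bh\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\|h_{T^c}\|_\infty\le a/\sqrt s$, we have $\|h\|_2^2\le a^2+ab\le(a+b/2)^2$.

Let $w=(I-B^TB)h_T$. Form $U$ by adding to $T$ the $s$ indices outside $T$ where $|w|$ is largest (all of them, if fewer remain). Then
\[
\|w_U\|_2\le\delta a,\quad
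\|w_{U^c}\|_\infty\le\frac{\delta a}{\sqrt s},\quad
\|h_U\|_2\le\sqrt2\,a .
\]
The first bound is (\ref{eq:gram}). The second follows because each entry of $w$ outside $U$ is dominated in magnitude by $s$ entries of $w_U$. The third holds because any $s$ entries of $h$ have norm at most $a$. Therefore
\begin{align*}
a^2&=\langle w_U,h_U\rangle+\langle w_{U^c},h_{U^c}\rangle+\langle Bh_T,Bh\rangle\\
&\le\sqrt2\,\delta a^2+\delta ab+\sqrt{1+\delta}\,a\,\|Bh\|_2 .
\end{align*}
Divide by $a$; the case $a=0$ is trivial.
\end{proof}

Inequality (\ref{eq:one}) is a robust null space property, and versions with better constants are known~\cite[Thm.~6.13]{fr}. Pairing $Bh$ with $Bh_T$ is also standard. The simplification comes from choosing $U$ according to $w$, which leaves the tail of $h$ undivided.

\subsection{The Bootstrap Residual}
For $v\in\R^m$, let $\rho(v)=\big(\frac1K\sum_j\|v[\I_j]\|_2^2\big)^{1/2}$. The next lemma is a Chernoff bound in the square-root form that Okamoto~\cite{okamoto} gave for binomial variables.

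\begin{lemma}
\label{lem:tail}
For $\tau>0$, the event $\rho(v)>\sqrt{L/m}\,\|v\|_2+\tau$ has probability at most each of
\[
\exp\frac{-2K\tau^2}{\|v\|_\infty^2}
\qquad\text{and}\qquad
\exp\frac{-2K\tau^4}{L\|v\|_\infty^4}.
\]
\end{lemma}

\begin{proof}
The case $v=0$ is trivial, so scale $v$ and $\tau$ to make $\|v\|_\infty=1$. Then $Y=K\rho(v)^2$ is a sum of $KL$ independent variables $\xi\in[0,1]$, and has mean $\mu=KL\|v\|_2^2/m$. With $q=1+\tau\sqrt{K/\mu}$, the event is $Y>q^2\mu$.

By convexity $q^{2\xi}\le1+(q^2-1)\xi$, so $\mathbb E\,q^{2Y}\le\exp((q^2-1)\mu)$. Markov's inequality gives
\[
\mathbb P\{Y>q^2\mu\}\le\exp\big(-\mu(2q^2\ln q-q^2+1)\big).
\]
Since $t\ln t\ge t-1$,
\[
2q^2\ln q-q^2+1=\int_1^q4t\ln t\,dt\ge2(q-1)^2=\frac{2K\tau^2}{\mu}.
\]
This proves the first bound, which implies the second when $\tau^2\le L$. When $\tau^2>L$ the event is empty, because $\rho(v)\le\sqrt L$.
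\end{proof}

\subsection{Proof of Theorem~\ref{th:main}: Error Bound for JOBS}
We have $R_p(X_0)\le R_2(X_0)=\rho(r)$. By Lemma~\ref{lem:tail} and $\|r\|_\infty\le M$, the event $\rho(r)\le\sigma+\tau$ satisfies both stated probability bounds. Fix a draw in this event for which $\delta_{2s|\mathcal B}(A^J)\le\delta$. Then
\[
R_p(X_0)\le\epsilon\le\sigma+\tau .
\]
So the closed feasible set contains $X_0$, and a minimizer exists. Let $X^\sharp$ be any minimizer.

By (\ref{eq:column}), Lemma~\ref{lem:one} applies to $A_j$ and $h_j=x_j^\sharp-x_0$. Denote its quantities by $T_j,a_j,b_j$, and write $\bar a,\bar b$ for the averages over $j$. Since $x_0$ is supported on $S$, and $T_j$ indexes the largest entries of $h_j$,
\begin{equation}
\label{eq:cone}
\begin{split}
\|x_j^\sharp\|_1-\|x_0\|_1
&\ge\|(h_j)_{S^c}\|_1-\|(h_j)_S\|_1\\
&\ge\|(h_j)_{T_j^c}\|_1-\|(h_j)_{T_j}\|_1\\
&\ge\sqrt s\,(b_j-a_j).
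\end{split}
\end{equation}
(The signed difference of norms is kept, as in \cite[Thm.~4.25]{fr}.) Minimality gives $\|X^\sharp\|_{1,2}\le\sqrt K\|x_0\|_1$. By (\ref{eq:rows}), the left side of (\ref{eq:cone}) therefore has average at most $0$, and hence $\bar b\le\bar a$.

Feasibility gives
\[
\frac1K\sum_j\|A_jh_j\|_2\le R_1(X^\sharp)+R_1(X_0)\le2\epsilon .
\]
Averaging (\ref{eq:one}) over $j$ now yields
\[
\bar a\le(1+\sqrt2)\delta\,\bar a+2\sqrt{1+\delta}\,\epsilon,
\]
that is, $\bar a\le\frac12\C_1(\delta)\epsilon$. Consequently
\[
\|x^J-x_0\|_2\le\frac1K\sum_j\|h_j\|_2\le\bar a+\frac{\bar b}2\le\tfrac34\,\C_1(\delta)\,\epsilon .
\]
Since $\epsilon\le\sigma+\tau$ and $\|x_0-x^\star\|_2=\|e\|_2$, this proves (\ref{eq:main}).\hfill$\square$

\subsection{Proof of Theorem~\ref{th:bag}: Error Bound for Bagging}
Apply Lemma~\ref{lem:one} to $A_j$ and $h_j=x_j^B-x^\star$. Since $x^\star$ is feasible for each $j$,
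\[
0\ge\|x_j^B\|_1-\|x^\star\|_1\ge\|(h_j)_{S^c}\|_1-\|(h_j)_S\|_1-2\|e\|_1 .
\]
As in (\ref{eq:cone}), this gives $\bar b\le\bar a+2\gamma$, where $\gamma=\|e\|_1/\sqrt s$. Also $\frac1K\sum_j\|A_jh_j\|_2\le2\rho(z)$. Averaging (\ref{eq:one}) gives $D\bar a\le2\delta\gamma+2\sqrt{1+\delta}\,\rho(z)$, so
\[
\|x^B-x^\star\|_2\le\tfrac32\bar a+\gamma\le\frac{3\delta+D}{D}\,\gamma+\tfrac34\,\C_1(\delta)\rho(z).
\]
Finally $3\delta+D=1+(2-\sqrt2)\delta\le D\,\C_0(\delta)$, and Lemma~\ref{lem:tail} bounds $\rho(z)$.\hfill$\square$

\section{Conclusion and Future Work}
The JOBS error bound follows from one single-vector inequality, an average over columns, and a Chernoff bound. The joint penalty enters only through (\ref{eq:rows}), and for exactly sparse signals Bagging obeys the same bound. Explaining the advantage of JOBS seen in the simulations of~\cite{jobs} will require an argument that makes further use of the common support.

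\section{Appendix}
The following examples justify conventions (ii) and (iii) of Section~\ref{sec:results}. They are not used in the proofs.

Take $m=200$, $n=L=2$, $s=K=1$, $\delta=0$ and $\tau=0.1$. Let $A$ have unit columns, and let $x^\star=(1,0)^T$ and $z=-Ax^\star$. Then $y=0$, so $x^J=0$ for every draw and every tolerance. The error is $1$, while $\C_1(0)(\sigma+\tau)=0.8$. Thus the error bound of~\cite{jobs} fails on every draw.

\emph{Conditioning on RIP.} Let $A$ be the $2\times2$ identity followed by zero rows. The event $\delta_2(A_1)=0$ has positive probability. Conditionally on it, the error bound has probability $0$, although (\ref{eq:prob}) is positive.

\emph{Rescaling columns.} Let half the rows of $A$ equal $(1,1)/\sqrt m$ and the other half $(1,-1)/\sqrt m$. With probability $1/2$, normalizing the columns of $A_1$ produces an orthogonal matrix. If this counted as RIP, the failure probability would be $1/2$, whereas (\ref{eq:prob}) allows only $\exp(-4)$.

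\end{document}
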